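# A Short Proof of the Equivalence of ν-SVM and C-SVM

Claude

*Autonomous unpublished manuscript*

**Abstract** Chang and Lin (2001) determined the values of ν for which the dual of the ν-support vector classifier is infeasible, is trivial, or is nontrivial and shares its optimal solution set with a scaled C-SVM dual. Their proof rests on eight preliminary results. We derive the whole theorem from one inequality, obtained by moving weight between two points of the same class. The argument needs no multiplier theorem and no continuity in C. It covers singular kernel matrices and the largest feasible ν without special treatment. It also identifies all values of C that correspond to a given ν.

## 1 Introduction

The ν-support vector machine (ν-SVM) of Schölkopf et al. (2000) replaces the penalty C of the standard C-SVM (Vapnik 1998) by a parameter $\nu\in[0,1]$. Let $\mathbf{x}_1,\ldots,\mathbf{x}_l$ be training points with labels $y_i\in\{1,-1\}$. A kernel $K$ gives the symmetric positive semidefinite matrix $\mathbf{Q}$ with entries $Q_{ij}=y_iy_jK(\mathbf{x}_i,\mathbf{x}_j)$. Put $\mathbf{e}=[1,\ldots,1]^T$ and

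$$
f(\boldsymbol\alpha)\equiv\frac12\boldsymbol\alpha^T\mathbf{Q}\boldsymbol\alpha,\qquad
\Omega\equiv\{\boldsymbol\alpha\in\mathbb{R}^l \mid \mathbf{y}^T\boldsymbol\alpha=0,\ 0\le\alpha_i\le 1/l \text{ for all } i\}.
$$

The dual of ν-SVM is

$$
(D_\nu)\qquad \min\ f(\boldsymbol\alpha)\quad\text{subject to}\quad \boldsymbol\alpha\in\Omega,\ \ \mathbf{e}^T\boldsymbol\alpha\ge\nu .
$$

For $C>0$, the dual of C-SVM, with its variables scaled by $1/(Cl)$, is

$$
(D'_C)\qquad \min\ f(\boldsymbol\alpha)-\frac{\mathbf{e}^T\boldsymbol\alpha}{Cl}\quad\text{subject to}\quad \boldsymbol\alpha\in\Omega .
$$

Throughout, $\boldsymbol\alpha_C$ denotes an arbitrary optimal solution of $(D'_C)$.

A first link between the two machines is (Schölkopf et al. 2000, Proposition 13): a ν-SVM classifier with margin parameter $\rho>0$ is also a C-SVM classifier for $C=1/(\rho l)$. Crisp and Burges (2000) found the largest feasible ν, and explained trivial solutions by the intersection of the reduced convex hulls of the two classes. The complete description is (Chang and Lin 2001, Theorem 5), which is Theorem 1 below. Its proof draws on four lemmas and four earlier theorems. These include a case analysis of the Karush–Kuhn–Tucker (KKT) conditions and the continuity of $\mathbf{e}^T\boldsymbol\alpha_C$.

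The two duals are also an instance of the general relation between constrained and penalized convex problems (see, for example, Younes 2024, Section 7.2.2). In this spirit, Pinsky (2026, Proposition 4) explains their equivalence by a Legendre transform of the optimal value function. There the passage from ν to C is stated where that function is differentiable and strictly convex. Theorem 1 has no such hypothesis. It also includes the largest feasible ν, at which no point of Ω satisfies $\mathbf{e}^T\boldsymbol\alpha>\nu$, so strict feasibility cannot supply a multiplier.

Our proof starts from the two thresholds of Crisp and Burges. For each ν between them, we write down a value of C and check one inequality. This inequality gives both the equality of the solution sets and the limits of $\mathbf{e}^T\boldsymbol\alpha_C$. We use only two standard facts: a continuous function attains its extrema on a nonempty compact set, and $\mathbf{d}^T\mathbf{Q}\mathbf{d}=0$ implies $\mathbf{Q}\mathbf{d}=0$.

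Section 2 contains the entire proof. Section 3 draws two further consequences from it. Section 4 compares it with the original and credits its ingredients.

## 2 The Correspondence Between ν-SVM and C-SVM

Let $l_+$ and $l_-$ be the sizes of the two classes. The constraint $\mathbf{y}^T\boldsymbol\alpha=0$ says that the components in each class sum to $\mathbf{e}^T\boldsymbol\alpha/2$. On Ω, this common sum ranges from $0$ to $\min(l_+,l_-)/l$. Since Ω is compact and contains $0$, we may set

$$
\nu_{max}\equiv\max_{\boldsymbol\alpha\in\Omega}\mathbf{e}^T\boldsymbol\alpha=\frac{2\min(l_+,l_-)}{l},
\qquad
\nu_{min}\equiv\max_{\boldsymbol\alpha\in\Omega,\ f(\boldsymbol\alpha)=0}\mathbf{e}^T\boldsymbol\alpha\ \ge 0. \tag{2.1}
$$

One lemma is needed.

**Lemma 1** *Let $\nu_{min}<\nu\le\nu_{max}$, and let $\boldsymbol\alpha$ be optimal for $(D_\nu)$. Then $\mathbf{e}^T\boldsymbol\alpha=\nu$, and there is a $\rho>0$ such that*

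$$
(\mathbf{Q}\boldsymbol\alpha)^T(\boldsymbol\beta-\boldsymbol\alpha)\ \ge\ \rho\,(\mathbf{e}^T\boldsymbol\beta-\nu)\qquad\text{for all }\boldsymbol\beta\in\Omega. \tag{2.2}
$$

**Proof.** As $\nu>\nu_{min}$, we have $f(\boldsymbol\alpha)>0$. Hence $\mathbf{e}^T\boldsymbol\alpha=\nu$, since otherwise scaling $\boldsymbol\alpha$ down slightly would keep it feasible and reduce $f$. Each class therefore has total weight $\nu/2>0$. With $\mathbf{g}\equiv\mathbf{Q}\boldsymbol\alpha$, define

$$
r_s\equiv\max\{g_j\mid y_j=s,\ \alpha_j>0\}\quad(s=\pm1),\qquad \rho\equiv\frac{r_1+r_{-1}}{2}. \tag{2.3}
$$

If $g_i>r_{y_i}$, then $\alpha_i=0$ by (2.3). If $g_i<r_{y_i}$, then $\alpha_i=1/l$. Indeed, otherwise we could take an index $j$ attaining the maximum $r_{y_i}$ and move a small weight $\epsilon>0$ from $\alpha_j$ to $\alpha_i$. This would preserve feasibility and change $f$ by $\epsilon(g_i-g_j)+O(\epsilon^2)<0$. Thus every $\boldsymbol\beta\in\Omega$ satisfies

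$$
(g_i-r_{y_i})(\beta_i-\alpha_i)\ge0,\qquad i=1,\ldots,l. \tag{2.4}
$$

Within each class, the differences $\beta_i-\alpha_i$ sum to $(\mathbf{e}^T\boldsymbol\beta-\nu)/2$, so summing (2.4) gives (2.2). Taking $\boldsymbol\beta=0$ in (2.2) gives $\rho\nu\ge2f(\boldsymbol\alpha)>0$. □

We can now prove the theorem of Chang and Lin.

**Theorem 1** *For every choice of the solutions $\boldsymbol\alpha_C$, the limits*

$$
\nu_*\equiv\lim_{C\to\infty}\mathbf{e}^T\boldsymbol\alpha_C\qquad\text{and}\qquad \nu^*\equiv\lim_{C\to0}\mathbf{e}^T\boldsymbol\alpha_C
$$

*exist, with $\nu_*=\nu_{min}\ge0$ and $\nu^*=\nu_{max}\le1$. Moreover:*

1. *If $\nu>\nu^*$, then $(D_\nu)$ is infeasible.*
2. *If $0\le\nu\le\nu_*$, then $(D_\nu)$ is feasible and its optimal value is zero.*
3. *If $\nu_*<\nu\le\nu^*$, then $(D_\nu)$ is feasible and its optimal value is positive. The numbers $C>0$ for which $(D'_C)$ and $(D_\nu)$ have the same optimal solution set form a nonempty interval, possibly a single point.*

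**Proof.** We prove 1–3 with $\nu_{min},\nu_{max}$ in place of $\nu_*,\nu^*$, and then compute the limits. By (2.1), $(D_\nu)$ is feasible exactly when $\nu\le\nu_{max}$, and it has a feasible point with $f=0$ exactly when $\nu\le\nu_{min}$. Since $f\ge0$ and minima are attained, this gives 1, 2 and the first sentence of 3.

Fix $\nu\in(\nu_{min},\nu_{max}]$. Take $\boldsymbol\alpha$ and $\rho$ as in Lemma 1, and put $C_\nu\equiv1/(\rho l)$. For every $C>0$ and every $\boldsymbol\alpha_C$,

$$
\frac{\mathbf{e}^T\boldsymbol\alpha_C-\nu}{Cl}
\ \ge\ f(\boldsymbol\alpha_C)-f(\boldsymbol\alpha)
\ \ge\ \frac{\mathbf{e}^T\boldsymbol\alpha_C-\nu}{C_\nu l}+f(\boldsymbol\alpha_C-\boldsymbol\alpha). \tag{2.5}
$$

The left inequality says that $\boldsymbol\alpha_C$ is at least as good as $\boldsymbol\alpha$ in $(D'_C)$. The right one follows from (2.2) and the identity $f(\boldsymbol\beta)-f(\boldsymbol\alpha)=(\mathbf{Q}\boldsymbol\alpha)^T(\boldsymbol\beta-\boldsymbol\alpha)+f(\boldsymbol\beta-\boldsymbol\alpha)$.

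*Solution sets.* Let $C=C_\nu$. Then (2.5) forces $f(\boldsymbol\alpha_C-\boldsymbol\alpha)=0$ and holds with equality throughout. Hence $\mathbf{Q}(\boldsymbol\alpha_C-\boldsymbol\alpha)=0$, so $f(\boldsymbol\alpha_C)=f(\boldsymbol\alpha)$, and then (2.5) gives $\mathbf{e}^T\boldsymbol\alpha_C=\nu$. Thus every $\boldsymbol\alpha_C$ solves $(D_\nu)$. Conversely, any solution $\boldsymbol\beta$ of $(D_\nu)$ has $f(\boldsymbol\beta)=f(\boldsymbol\alpha_C)$ and $\mathbf{e}^T\boldsymbol\beta\ge\mathbf{e}^T\boldsymbol\alpha_C$, so it solves $(D'_C)$.

If $C_1<C<C_2$, the objective of $(D'_C)$ is a convex combination, with positive weights, of the objectives of $(D'_{C_1})$ and $(D'_{C_2})$. When those two have the same set of minimizers on Ω, the combination has exactly that set as well. So the values of C in 3 form an interval.

*Limits.* For all $C>0$,

$$
\nu_{min}\le\mathbf{e}^T\boldsymbol\alpha_C\le\nu_{max}, \tag{2.6}
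$$

because a point attaining $\nu_{min}$ in (2.1) is strictly better in $(D'_C)$ than any point with a smaller sum. This settles both limits if $\nu_{min}=\nu_{max}$. Otherwise, for each $\nu\in(\nu_{min},\nu_{max}]$, (2.5) gives

$$
\Big(\frac1C-\frac1{C_\nu}\Big)(\mathbf{e}^T\boldsymbol\alpha_C-\nu)\ge0. \tag{2.7}
$$

With $\nu=\nu_{max}$, we get $\mathbf{e}^T\boldsymbol\alpha_C=\nu_{max}$ for all $C<C_\nu$, so $\nu^*=\nu_{max}$. With ν arbitrarily close to $\nu_{min}$, we get $\nu_{min}\le\mathbf{e}^T\boldsymbol\alpha_C\le\nu$ for all $C>C_\nu$, so $\nu_*=\nu_{min}$. □

## 3 The Correspondence Between ν and C

Nothing in this section is needed for Theorem 1. Chang and Lin (2001, Lemmas 2 and 4) establish the following properties on the way to their theorem. Here they come afterwards.

**Corollary 1** *The number $\mathbf{e}^T\boldsymbol\alpha_C$ does not depend on the choice of $\boldsymbol\alpha_C$. As a function of $C>0$, it is nonincreasing and continuous.*

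**Proof.** Suppose that $C_1\le C_2$, and that solutions $\boldsymbol\beta_1$ of $(D'_{C_1})$ and $\boldsymbol\beta_2$ of $(D'_{C_2})$ satisfy $\mathbf{e}^T\boldsymbol\beta_1<\nu<\mathbf{e}^T\boldsymbol\beta_2$ for some ν. By (2.6), $\nu\in(\nu_{min},\nu_{max})$. Every solution at $C_\nu$ has sum ν, so neither $C_1$ nor $C_2$ equals $C_\nu$. Then (2.7) gives $C_1>C_\nu>C_2$, a contradiction. This proves monotonicity, and the case $C_1=C_2$ proves independence of the choice.

The range of the function contains $(\nu_{min},\nu_{max}]$ and lies in $[\nu_{min},\nu_{max}]$, so it is an interval. A monotone function with such a range has no jumps. □

The interval in Theorem 1 can be read off from any one solution of $(D_\nu)$.

**Corollary 2** *With the assumptions and notation of Lemma 1 and its proof, let*

$$
R_s\equiv\min\{g_i\mid y_i=s,\ \alpha_i<1/l\}\qquad(s=\pm1),
$$

*where the minimum of the empty set is $+\infty$. For $C>0$, the problems $(D'_C)$ and $(D_\nu)$ have the same optimal solution set if and only if*

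$$
r_1+r_{-1}\ \le\ \frac{2}{Cl}\ \le\ R_1+R_{-1}. \tag{3.1}
$$

**Proof.** The proof of Lemma 1 shows that $r_s\le R_s$. If (3.1) holds, choose real numbers $t_s\in[r_s,R_s]$ with $t_1+t_{-1}=2/(Cl)$. Then (2.4) remains true with $t_s$ in place of $r_s$. Hence (2.2) holds with $\rho=1/(Cl)$, and the proof of Theorem 1 shows that the solution sets agree.

Conversely, suppose that $\boldsymbol\alpha$ solves $(D'_C)$. Subtract a small $\epsilon>0$ from two components attaining $r_1$ and $r_{-1}$. The new point lies in Ω, and the objective changes by $\epsilon\,(2/(Cl)-r_1-r_{-1})+O(\epsilon^2)$. This gives the left inequality of (3.1). The right one is trivial if $R_1$ or $R_{-1}$ is infinite. Otherwise it follows in the same way, by adding $\epsilon$ to two components attaining $R_1$ and $R_{-1}$. □

As an illustration, take the four-point example of (Chang and Lin 2001, Section 2), in which $\mathbf{y}=[1,-1,1,-1]^T$ and

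$$
f(\boldsymbol\alpha)=\tfrac12(\alpha_1+\alpha_2)^2+\tfrac12(\alpha_2+\alpha_3)^2 .
$$

For $\nu=1/2$, the solution is $\boldsymbol\alpha=[\frac18,0,\frac18,\frac14]^T$, with $\mathbf{g}=[\frac18,\frac14,\frac18,0]^T$. Thus $r_1=R_1=\frac18$, $r_{-1}=0$ and $R_{-1}=\frac14$. Condition (3.1) becomes $\frac43\le C\le4$, the interval that they obtain by solving $(D'_C)$ for every C.

## 4 Discussion and Conclusions

The individual ingredients of the proof are known.

- The thresholds (2.1) are those of Crisp and Burges (2000), written algebraically. Takeda et al. (2012, Section 5.1) note that a linear program gives $\nu_{min}$.
- The choice $C=1/(\rho l)$ is from Schölkopf et al. (2000), and it also underlies Theorem 4 of Chang and Lin (2001).
- Extreme gradient values such as $r_s$ and $R_s$ come from the stopping rules of decomposition methods (Keerthi et al. 2001). Chang and Lin (2001, Section 4) derive class thresholds from the KKT conditions and average them to compute ρ. Obtaining such thresholds by perturbing two coordinates is standard (Bottou and Lin 2007).
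- The scaling step, the use of semidefiniteness, the converse inclusion of solution sets, and the comparison of two values of C have counterparts in Theorem 1, Lemma 2, Theorem 2 and Lemma 4 of Chang and Lin (2001), respectively.

Our contribution is to reduce the full theorem to (2.5). This removes the following parts of the original proof.

| Claim | Chang and Lin (2001) | This paper |
|---|---|---|
| Some C corresponds to ν | KKT conditions and continuity in C, supported by a three-case lemma | Formula (2.3), then (2.5) at $C=C_\nu$ |
| $\nu^*=\nu_{max}$ | KKT analysis for small C, separately for balanced and unbalanced classes | (2.5) for $C<C_\nu$ |
| The optimal value is zero exactly for $\nu\le\nu_*$ | Earlier theorems, and a convergent sequence of solutions at $\nu_*$ | Definition (2.1), then (2.5) for $C>C_\nu$ |

No work is passed to a general duality theorem, because Lemma 1 constructs the only multiplier that is used. The equivalence of ν-SVM and C-SVM thus follows from an exchange of weight within one class and the expansion of a quadratic.
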